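# HYPERBOLICITY CONES, AND THEIR FACES EXPOSED BY A RESIDUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof, starting from the definitions, of Renegar's theorem that every boundary face of a hyperbolicity cone is exposed. The exposing functional is a residue of the logarithmic derivative of the hyperbolic polynomial.

## 1. Introduction

Hyperbolicity cones were shown to be convex by Gårding [1], and were brought into optimization by Güler [2]. Renegar [11] investigated their facial structure. His principal theorem on the subject, Theorem 23 of that paper, states that all of their boundary faces are exposed.

We show that the theorem follows from two elementary facts. The largest of several non-negative numbers is at most their sum, and a rational function with at most a simple pole at a point is bounded near that point if the residue is zero. The proof uses no derivative cones, multiplicities, curvature or determinantal representations.

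The proof is in §3, where it is also compared with earlier ones. It relies on Gårding's theorem, whose standard proof is included in §2. The remaining sections are not needed for the main theorem. They use the same method to recover Renegar's results on boundary curvature and, for cones containing no line, on derivative relaxations. His result on optimal solution sets turns out to require an extra hypothesis, that the objective be non-constant on the affine constraint space.

Results from [11] are numbered and quoted as in its preprint version.

## 2. Fundamentals

Throughout, $\mathcal E$ is a finite-dimensional real vector space and $p:\mathcal E\to\mathbb R$ is a homogeneous polynomial of degree $n\ge1$.

> Assume $p(u)>0$. The *eigenvalues* of $y$ in direction $u$ are the $n$ roots $\lambda_{j,u}(y)$ of $\lambda\mapsto p(\lambda u-y)$. If these are real for every $y\in\mathcal E$, then $p$ is *hyperbolic* in direction $u$.

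The roots of a polynomial with fixed non-zero leading coefficient depend continuously on the other coefficients, so eigenvalues are continuous in $y$. By homogeneity,

$$\text{the eigenvalues of } ru+sy \text{ in direction } u \text{ are } r+s\lambda_{j,u}(y), \tag{1}$$

$$p(ru+sy)=p(u)\prod_j\big(r+s\lambda_{j,u}(y)\big). \tag{2}$$

> If $p$ is hyperbolic in direction $u$, the open *hyperbolicity cone* $\Lambda_{++,u}$ consists of the points whose eigenvalues in direction $u$ are all positive. The closed hyperbolicity cone $\Lambda_{+,u}$ consists of those whose eigenvalues are all non-negative.

By (1) and continuity, $\Lambda_{+,u}$ is the closure of $\Lambda_{++,u}$, and $\Lambda_{++,u}$ is the interior of $\Lambda_{+,u}$.

From now on, $p$ is hyperbolic in a fixed direction $e$, and the subscript $e$ is omitted. The model example comes from semidefinite programming (SDP): $p$ is the determinant on symmetric matrices, $e$ is the identity, and $\Lambda_+$ is the positive semidefinite cone.

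**Theorem 1** (Gårding). *For each $u\in\Lambda_{++}$, the polynomial $p$ is hyperbolic in direction $u$, with $\Lambda_{++,u}=\Lambda_{++}$ and $\Lambda_{+,u}=\Lambda_+$. Both cones are convex.*

The argument is Gårding's, essentially as streamlined in [11, §2].

*Proof.* By (2), $p(u)>0$. Fix $\alpha>0$ and write $\mathrm i=\sqrt{-1}$. For every $y\in\mathcal E$, hyperbolicity in direction $e$ implies that
$$\lambda\mapsto p(\lambda u-y+\alpha\mathrm i e)$$
has no real root. When $y=0$, its roots are $-\alpha\mathrm i/\lambda_j(u)$, which lie below the real axis. By continuity, its roots lie below the axis for every $y$. Letting $\alpha\downarrow0$, we find that the real polynomial $\lambda\mapsto p(\lambda u-y)$ has no roots above the axis. By conjugation it has none below. Thus $p$ is hyperbolic in direction $u$.

Let $y\in\Lambda_{++}$. By (1), the segments from $u$ to $e$ and from $e$ to $y$ lie in $\Lambda_{++}$, so $p$ does not vanish on them. Along this path the eigenvalues in direction $u$ start at $1$ and never equal $0$. Hence $\Lambda_{++}\subseteq\Lambda_{++,u}$. In particular $e\in\Lambda_{++,u}$, and interchanging $e$ and $u$ gives equality.

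Now (1), in direction $u$, shows that the segment from $u$ to $y$ lies in $\Lambda_{++}$. Thus $\Lambda_{++}$ is convex. The statements about $\Lambda_+$ follow by taking closures. $\square$

## 3. Exposing the Faces

> A *face* of a closed convex cone $K$ is a non-empty convex subcone $F$ such that $y,z\in K$ and $y+z\in F$ imply $y,z\in F$. It is a *boundary face* if $F\neq K$. It is *exposed* if $F=K\cap\ker\ell$ for a linear functional $\ell$ that is non-negative on $K$.

For cones, this is equivalent to the usual definition by line segments. When $F$ is an exposed boundary face, $\ell$ is necessarily non-zero, so $\ker\ell$ is a supporting hyperplane.

Ramana and Goldman [10] showed that the faces of slices of SDP cones are exposed. The generalized Lax conjecture would have made every hyperbolicity cone such a slice, but a counterexample was announced in 2026 [8]. We know of three earlier proofs that cover all hyperbolicity cones.

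- Renegar [11] proves a curvature theorem by tracking roots along a path. He uses it to classify the faces of the iterated derivative cones, and then realizes the given face at a smooth boundary point of one of those cones.
- As noted in [12], the result also follows from the theorem that three-dimensional hyperbolicity cones are slices of SDP cones. The deduction is brief, but it rests on the Helton–Vinnikov theorem [3], [5].
- Lourenço, Roshchina and Saunderson [7] prove the stronger property of amenability, using derivative cones, part of Renegar's theorem on multiplicities, and an error bound. Amenable cones are nice [6], and nice cones have only exposed faces [9].

The proof below needs only Theorem 1.

**Theorem 2** (Renegar). *Every boundary face $F$ of $\Lambda_+$ is exposed. Specifically, if $x$ is in the relative interior of $F$, then*
$$\ell_x(y):=\lim_{t\downarrow0}\ t\,\frac{Dp(x+te)y}{p(x+te)}$$
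*exists for all $y\in\mathcal E$, and defines a linear functional that exposes $F$.*

For $u\in\Lambda_{++}$, let $\mathrm{trace}_u(y):=\sum_j\lambda_{j,u}(y)$. Differentiating (2) with respect to $s$, at $r=1$ and $s=0$, gives

$$\mathrm{trace}_u(y)=\frac{Dp(u)y}{p(u)}. \tag{3}$$

Thus $\mathrm{trace}_u$ is linear. Also, $\mathrm{trace}_u(u)=n$.

**Lemma 3.** *If $u\in\Lambda_{++}$ and $y\in\Lambda_+$, then $\mathrm{trace}_u(y)\ge0$, and $Cu-y\in\Lambda_+$ whenever $C\ge\mathrm{trace}_u(y)$.*

*Proof.* By Theorem 1, the numbers $\lambda_{j,u}(y)$ are non-negative. Each is therefore at most their sum, so the eigenvalues $C-\lambda_{j,u}(y)$ of $Cu-y$ are non-negative too. $\square$

*Proof of Theorem 2.* For $t>0$, let $\tau_t:=\mathrm{trace}_{x+te}$. Then
$$\tau_t(x)+t\,\tau_t(e)=n,$$
and both terms on the left are non-negative. Hence $0\le\tau_t(x)\le n$ and $0\le\tau_t(e)\le n/t$.

Given $y\in\mathcal E$, choose $c>0$ with $ce\pm y\in\Lambda_+$. Then $|\tau_t(y)|\le c\,\tau_t(e)\le cn/t$. By (3), $\tau_t(y)$ is a rational function of $t$, so it has at most a simple pole at $0$. Thus the limit $\ell_x(y)$ exists, and

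$$\tau_t(y)=\frac{\ell_x(y)}{t}+O(1)\qquad\text{as } t\downarrow0. \tag{4}$$

As the limit of $t\tau_t$, the functional $\ell_x$ is linear, is non-negative on $\Lambda_+$, and vanishes at $x$. Since $x$ is in the relative interior of $F$, it vanishes on all of $F$.

Conversely, assume $y\in\Lambda_+$ and $\ell_x(y)=0$. By (4), there is $C>0$ such that $\tau_t(y)\le C$ for all small $t>0$. Lemma 3 gives $C(x+te)-y\in\Lambda_+$, and in the limit, $Cx-y\in\Lambda_+$. Since $y+(Cx-y)=Cx\in F$, we conclude that $y\in F$. $\square$

In SDP, $\tau_t(y)=\mathrm{tr}\big((x+tI)^{-1}y\big)$. The residue of $(x+tI)^{-1}$ at $t=0$ is the orthogonal projection $P$ onto the kernel of $x$, so $\ell_x$ is the familiar functional $y\mapsto\mathrm{tr}(Py)$.

The ingredients are known. Formula (3) appears in the proof of [11, Theorem 27]. Lemma 3 is an instance of standard inequalities for self-concordant barriers (see [14, Lemma 2.3]). Simple poles with non-negative residues are a classical feature of interlacing polynomials, studied in the hyperbolic setting in [4]. Even the exposing hyperplane is Renegar's, as (5) below shows. The step that we have not seen elsewhere is to combine (4) with Lemma 3, so that a vanishing residue places $y$ directly in the face.

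## 4. Boundary Curvature

For $0\le i\le n$, define the *derivative polynomial*
$$p^{(i)}(x):=\tfrac{d^i}{dt^i}\,p(x+te)\big|_{t=0}.$$
The *multiplicity* of $x$ is the number of its eigenvalues that equal $0$.

Suppose $x\in\Lambda_+$ has multiplicity $m\ge1$. Then $p(x+te)$ vanishes to order exactly $m$ at $t=0$. Expanding the numerator and denominator in the definition of $\ell_x$ in powers of $t$ gives

$$\ell_x=\frac{m}{p^{(m)}(x)}\,Dp^{(m-1)}(x). \tag{5}$$

In particular, when $m=1$, the functional $\ell_x$ is a positive multiple of $Dp(x)$.

Replacing the sum of the eigenvalues by the sum of their squares yields Renegar's curvature theorem [11, Proposition 9 and Theorem 10].

**Theorem 4** (Renegar). *Assume $x\in\Lambda_+$ has multiplicity $1$, and $Dp(x)v=0$. Then one of the following holds:*

- *$D^2p(x)[v,v]<0$;*
- *$p(x+sv)=0$ for all $s$, and for $s$ near $0$ the point $x+sv$ lies in $\Lambda_+$ and has multiplicity $1$.*

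*Proof.* Differentiating (2) twice gives, for $u\in\Lambda_{++}$,
$$\sum_j\lambda_{j,u}(v)^2=\left(\frac{Dp(u)v}{p(u)}\right)^2-\frac{D^2p(u)[v,v]}{p(u)}.$$
Assume $D^2p(x)[v,v]\ge0$, and put $u=x+te$. The denominator $p(u)$ is positive for $t>0$ and has a simple zero at $t=0$. Moreover,
$$Dp(u)v=O(t)\qquad\text{and}\qquad D^2p(u)[v,v]=D^2p(x)[v,v]+O(t).$$
Hence, for some $C>0$, the sum of squares is at most $C^2$ for all small $t>0$.

It follows that $C(x+te)\pm v\in\Lambda_+$, and in the limit, $x\pm v/C\in\Lambda_+$. The segment joining these two points has the boundary point $x$ as its midpoint, so it lies in the boundary. Thus $p$ vanishes on the segment, and therefore on the whole line. The $n-1$ positive eigenvalues of $x$ remain positive for $s$ near $0$. $\square$

## 5. The Derivative Cones

Suppose a univariate polynomial $\phi$ has only real roots. By Rolle's theorem and a degree count, the roots of $\phi'$ are the following:

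- the roots of $\phi$, each with its multiplicity lowered by one;
- one simple root strictly between each two consecutive distinct roots of $\phi$.

Since $p^{(i)}(\lambda e-x)=\frac{d^i}{d\lambda^i}p(\lambda e-x)$, the polynomials $p^{(0)},\dots,p^{(n-1)}$ are thus hyperbolic in direction $e$, and their cones are nested:
$$\Lambda_+=\Lambda_+^{(0)}\subseteq\Lambda_+^{(1)}\subseteq\dots\subseteq\Lambda_+^{(n-1)}.$$

A hyperbolicity cone is *regular* if it contains no line. In [11], the next result (Theorem 14 and Proposition 24 there) is a step towards Theorem 2. Here it is a consequence.

**Theorem 5** (Renegar). *Assume $\Lambda_+$ is regular and $0\le i\le n-2$. Then $\Lambda_+^{(i)}$ is regular, and each of its boundary faces is either a face of $\Lambda_+$ or an exposed ray not contained in $\Lambda_+$.*

*Moreover, if $x\in(\partial\Lambda_+^{(i)})\setminus\Lambda_+$, then $D^2p^{(i)}(x)[v,v]<0$ whenever $Dp^{(i)}(x)v=0$ and $v\notin\mathbb Rx$.*

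We use one lemma, along with three standard facts about a closed convex set [13, §18]. Its faces are closed. Their relative interiors partition the set. A face that meets the relative interior of a convex subset contains that subset.

**Lemma 6.** *Assume $0\le i\le n-2$ and $x\in\Lambda_+^{(i)}$. If $x$ has multiplicity at least $2$ for $p^{(i)}$, then $x\in\Lambda_+$. Otherwise, $x\in\Lambda_{++}^{(i+1)}$.*

*Proof.* Let $\phi_k(\lambda):=p^{(k)}(\lambda e-x)$. Suppose $i\ge1$ and $0$ is a multiple root of $\phi_i=\phi_{i-1}'$. By the description of roots above, $0$ is also a multiple root of $\phi_{i-1}$, and a negative root of $\phi_{i-1}$ would produce a negative root of $\phi_i$. Hence $x\in\Lambda_+^{(i-1)}$. Repeating the argument gives $x\in\Lambda_+$.

If $0$ is not a multiple root of $\phi_i$, the same description shows that all roots of $\phi_{i+1}$ are positive. $\square$

*Proof of Theorem 5.* If $\pm x\in\Lambda_+^{(i)}$, then all $n-i\ge2$ eigenvalues of $x$ for $p^{(i)}$ vanish. Lemma 6 gives $\pm x\in\Lambda_+$, so $x=0$. Thus $\Lambda_+^{(i)}$ is regular.

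Let $G$ be a boundary face of $\Lambda_+^{(i)}$. If $G\subseteq\Lambda_+$, then $G$ is a face of the smaller cone $\Lambda_+$. Otherwise, consider any $x\in G\setminus\Lambda_+$, and let $F\subseteq G$ be the face of $\Lambda_+^{(i)}$ having $x$ in its relative interior. By Lemma 6, $x$ has multiplicity $1$ for $p^{(i)}$. Theorem 2 and (5), applied to $p^{(i)}$, give
$$F=\Lambda_+^{(i)}\cap\ker Dp^{(i)}(x).$$
For $y\in G$ we have $p^{(i)}(x+sy)=0$ for all $s\ge0$, so $Dp^{(i)}(x)y=0$. Hence $G=F$, and $G$ is exposed.

This shows that every point of $G\setminus\Lambda_+$ is in the relative interior of $G$. In other words, the relative boundary of $G$ lies in $\Lambda_+$. A closed convex cone of dimension at least $2$ that contains no line is the convex hull of its relative boundary, as one sees by taking a compact cross-section. Since $G\not\subseteq\Lambda_+$, the face $G$ must be a ray.

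Finally, each $x\in(\partial\Lambda_+^{(i)})\setminus\Lambda_+$ lies in such a face $G$. If $Dp^{(i)}(x)v=0$ and $D^2p^{(i)}(x)[v,v]\ge0$, Theorem 4 gives $x\pm sv\in\Lambda_+^{(i)}$ for small $s$. These points then lie in the ray $G$, so $v\in\mathbb Rx$. $\square$

## 6. Relaxations

Let $V=\{x:Ax=b\}$ be an affine subspace of $\mathcal E$. For $0\le i\le n-1$, let $\Omega^{(i)}$ be the set of optimal solutions of
$$\begin{array}{ll}\min&\mathrm{trace}_e(x)\\ \text{s.t.}&x\in V\cap\Lambda_+^{(i)}.\end{array}$$
The following is [11, Theorem 28], with one hypothesis added.

**Theorem 7.** *Assume $\Lambda_+$ is regular and meets $V$. Then every $\Omega^{(i)}$ is non-empty. If, in addition, $\mathrm{trace}_e$ is not constant on $V$, then for each $0\le i\le n-2$ one of the following holds:*

- *$\Omega^{(i)}=\Omega^{(i-1)}=\dots=\Omega^{(0)}$;*
- *$\Omega^{(i)}$ is a single point, which belongs to no $\Omega^{(j)}$ with $j\ne i$.*

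*Proof.* Differentiating a polynomial of degree at least $2$ preserves the mean of its roots. Hence $\mathrm{trace}_e$ is a positive multiple of the trace defined by $p^{(i)}$.

For $i\le n-2$, a point $x\in\Lambda_+^{(i)}$ of trace zero has only zero eigenvalues, so $\pm x\in\Lambda_+^{(i)}$, and $x=0$ by Theorem 5. The objective therefore has compact sublevel sets in $\Lambda_+^{(i)}$, and its minimum is attained. For $i=n-1$, the cone is the halfspace $\{x:\mathrm{trace}_e(x)\ge0\}$, so the problem is a feasible linear program that is bounded below. Its minimum is attained too.

Now assume the objective is not constant on $V$. Then no interior point of a cone can be optimal, so $\Omega^{(j)}\subseteq\partial\Lambda_+^{(j)}$ for all $j$.

Let $i\le n-2$. If $\Omega^{(i)}\subseteq\Lambda_+$, the first alternative follows from the nesting of the cones. Otherwise, the convex set $\Omega^{(i)}$ lies in a boundary face of $\Lambda_+^{(i)}$ that is not contained in $\Lambda_+$. By Theorem 5 this face is a ray, and the trace is injective on it. Thus $\Omega^{(i)}=\{x\}$ with $x\notin\Lambda_+$. By Lemma 6 and nesting, a point outside $\Lambda_+$ is on the boundary of at most one of the cones $\Lambda_+^{(j)}$. This gives the second alternative. $\square$

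The added hypothesis cannot be dropped. Take $p(x)=x_1x_2x_3$, $e=(1,1,1)$ and $V=\{x:x_1+x_2+x_3=1\}$. Every feasible point is optimal, so $\Omega^{(0)}$ is a triangle and $\Omega^{(1)}$ is its circumscribed disc. Neither alternative holds for $i=1$.
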